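\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{MBB: A Biased Batch-Block Method that Improves on\\
Accelerated Variance Reduction for Large-scale Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large linear models are usually trained by sampling either data points or
features. We show that sampling both gives a polynomial gain for general convex
losses. Let $K$ be the scaled Gram matrix of the data points, or of the
features. To halve the error, accelerated variance reduction and coordinate
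descent read the $i$th one about $1+\sqrt{K_{ii}}$ times. Our Multilevel
Batch-Block (MBB) method reads it $1+(\sqrt K)_{ii}$ times, up to a
subpolynomial factor. MBB converges linearly for every smooth convex loss and
separable strongly convex regularizer, exploits sparsity, and needs working
memory nearly linear in the number of data points plus features. On dense square
data, the number of passes falls from the root mean square of the scaled
singular values to their mean, which can be smaller by a factor $\sqrt n$. We
also cover non-smooth and non-strongly convex problems, and kernel machines,
for which the bound is never worse than that of accelerated dual coordinate
ascent, up to the same factor.
\end{abstract}

\section{Introduction}
A learning problem can be large in its number $n$ of data points and in its
number $d$ of features. Stochastic gradient methods deal with large $n$, and
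coordinate descent deals with large $d$. Chauhan, Dahiya and Sharma \cite{CDS17}
proposed to obtain both savings by working on a mini-batch of data points and a
block of features at once. In their later paper on the biased SAAG estimators
\cite[Section 2.2]{CSD19}, they set this batch-block framework aside for
empirical risk minimization (ERM). Every block update changes the inner products
between the model and the data, and they found that recomputing these costs more
than the sampling saves. This paper asks whether a batch-block method can be
provably faster than the best methods of either kind, and shows that it can.

\subsection{Optimization Problem}
Let $X\in\R^{n\times d}$ have rows $x_i^T$. We consider
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\ F(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+g(w),
\qquad g(w)=\sum_{j=1}^d g_j(w_j),
\end{equation}
where the losses $\phi_i$, which include the labels, and the functions $g_j$ are
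convex. Examples are logistic regression, SVM, lasso and elastic net, with or
without box constraints. When each $\phi_i$ is $L$-smooth and $g$ is
$\mu$-strongly convex, running times are best expressed through the scaled matrix
\begin{equation}\label{eq:A}
A=\sqrt{L/(n\mu)}\;X .
\end{equation}

\subsection{Solution Techniques for Optimization Problem}
Accelerated gradient descent needs about $1+\|A\|$ passes over the data to halve
the error. Variance reduction \cite{RSB12,JZ13} and its accelerated forms
\cite{SZ13,ZX14,LLX15,AZ17} sample data points. With the best known sampling
probabilities \cite{AQRY16,NS17}, data point $i$ is read about
$1+\sqrt{(AA^T)_{ii}}$ times per halving. Accelerated coordinate descent instead
reads feature $j$ about $1+\sqrt{(A^TA)_{jj}}$ times.

These bounds see only the norms of the rows or columns. They are the same for
orthogonal data points as for strongly correlated ones. We replace them by
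\[
1+\big((AA^T)^{1/2}\big)_{ii}\qquad\text{and}\qquad 1+\big((A^TA)^{1/2}\big)_{jj}.
\]
The new counts are never larger, and are much smaller when the spectrum decays.
Our method reads both rows and columns, so it pays for both counts.

\subsection{Research Contributions}
\begin{enumerate}
\item[(a)] We construct biased estimators of the data matrix from a mini-batch,
a block and their intersection. They are never formed, and are applied by
reading only sampled rows and columns (Section~\ref{sec:est}).
\item[(b)] We propose MBB, which uses estimators of many sizes together. Each
has its own snap point, refreshed from an epoch average at its own frequency
(Section~\ref{sec:alg}).
\item[(c)] We prove linear convergence to the exact solution with the read
counts above, up to a subpolynomial factor and including all preprocessing
(Theorem~\ref{thm:main}). This yields running times for all four combinations of
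smoothness of the loss and strong convexity (Theorem~\ref{thm:erm}).
\item[(d)] We prove the corresponding bound for kernel machines with general
losses (Theorem~\ref{thm:ker}). For both linear and kernel models there are
full-rank problems on which the accelerated stochastic bounds are $n^{5/2}$ and
ours is $n^{2+o(1)}$ (Section~\ref{sec:cmp}).
\end{enumerate}

\section{Notations and Related Work}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\nnz$ for
the number of non-zero entries. The convex conjugate of $\phi$ is $\phi^*$.
Put $N=n+d$, $u=\sqrt\mu\,w$, $z=(u,v)\in\R^d\times\R^n$, and
\begin{equation}\label{eq:hM}
h(z)=g(u/\sqrt\mu)+\frac1n\sum_{i=1}^n\phi_i^*(\sqrt{nL}\,v_i),\qquad
M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.
\end{equation}
Then $h(z)=\sum_{i=1}^N h_i(z_i)$ is $1$-strongly convex, $M^T=-M$, and the
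primal-dual optimality condition of \eqref{eq:erm} is
\begin{equation}\label{eq:incl}
0\in\partial h(z)+Mz .
\end{equation}
We solve \eqref{eq:incl} for an arbitrary skew-symmetric $M\in\R^{N\times N}$.
The operator is maximal and strongly monotone, so there is a unique solution
$z^*$. The duality gap is
\[
\Gap(z)=h(z)+h^*(-Mz)=\sup_{z'}\big\{h(z)-h(z')+\ip{Mz'}{z}\big\}.
\]

We call the column $Me_i$ the $i$th \emph{line}. In \eqref{eq:hM}, a line is a
feature or a data point. Let
\[
|M|=(M^TM)^{1/2},\qquad \omega_i=|M|_{ii},\qquad \rho_i=\|Me_i\|,\qquad
c_i=\max\{1,\nnz(Me_i)\}.
\]
By Cauchy--Schwarz, $\omega_i\le\|\,|M|e_i\|=\rho_i$. For \eqref{eq:hM} we have
$|M|=\diag((A^TA)^{1/2},(AA^T)^{1/2})$, and each block has trace $\|A\|_*$.

Let $\Theta$ be the least power of two with $\Theta\ge\max\{1,\|M\|_F\}$. For a
failure probability $\delta\in(0,1)$ and a large absolute constant $C$, set
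\[
\Lambda=16N\Theta/\delta,\quad \ell=\ln\Lambda,\quad
r=\big\lceil e^{\sqrt{\ell\ln\ell}}\big\rceil,\quad
\chi=\lceil C\ell\rceil,\quad a=\lceil C\ell^2\rceil .
\]
The symbol $\Gamma$ denotes a factor $\exp(O(\sqrt{\ell\ln\ell}))=\Lambda^{o(1)}$,
where the implied constant is absolute. It is $N^{o(1)}$ when $\|M\|_F$ and
$1/\delta$ are polynomial in $N$.

\subsection{Related Work}
Csiba and Richt\'arik \cite{CR16} compare sampling data points with sampling
features. Methods that sample both include \cite{Zhao14,CDS17,YLY15,Tan18}. Yu,
Lin and Yang \cite{YLY15} prove a gain when the data matrix is supplied in
factorized form or the proximal steps are expensive. Row-column variance
reduction \cite{BB16,CJST20} has running time governed by $\|A\|_F$. Carmon et
al.\ \cite{CJST20} improve on it when a few entries dominate each row and column,
which is a different kind of structure from ours. The lower bounds for finite
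sums \cite{WS16} are worst-case bounds for component oracles, and do not exclude
our result.

The closest work is by Derezi\'nski and Sidford \cite{DS25}. Using recursive
sketched preconditioning, they solve least squares in time
$\tilde O(\nnz+d^2\bar\kappa_p)$, where $\bar\kappa_p$ is the $p$-mean of the
singular values divided by the smallest one, for any $p>1/2$. They have a
similar result for positive definite systems. For dense linear systems their
bounds are stronger than ours, which correspond to $p=1$. Our results allow a
nonlinear loss and a nonlinear regularizer together, and have no $d^2$ term in
time or memory. Agarwal et al.\ \cite{Agarwal20} extend regression techniques to
losses whose second derivative is bounded above and below, at a cost polynomial
in the ratio. Karmarkar, O'Carroll and Sidford \cite{KOS25} bound the number of
matrix-vector products for composite bilinear games by Schatten norms, and pose
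better running times as a problem. Interior point methods \cite{LSZ19,BLSS20}
depend only logarithmically on the conditioning, but need dense linear algebra.

Several of our ingredients are borrowed. The estimator is a regularized CUR
approximation \cite{DMM08}, sampled with a variant of ridge leverage scores
\cite{AM15,CMM17}. The scores are found by random probing \cite{SS11} while a
ridge parameter is repeatedly halved \cite{KLMMS14}. The inner linear solver is
a recursive preconditioner in the spirit of \cite{DS25}. The snap point update is
Tseng's correction \cite{Tseng00}, applied to an epoch average as used in SAAG-IV
\cite{CSD19}. Evaluating different terms at different frequencies is known as
sliding \cite{Lan16,LO21,KB24}. To our knowledge, the resulting running times
are new.

\section{Biased Batch-Block Estimators}\label{sec:est}
A \emph{chain} with base $t_0\in[1,\Theta]$ and scores $q_1,\dots,q_N\ge t_0$ is
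drawn as follows. Let $t_j=r^jt_0$, and let $m$ be the least integer with
$t_m\ge8\Theta$. Draw independent uniform numbers $\xi_i\in[0,1]$. For
$1\le j<m$, define diagonal matrices $D_j$ by
\[
p_{ij}=\min\{1,\chi q_i/t_j\},\qquad (D_j)_{ii}=\mathbf 1[\xi_i\le p_{ij}]/p_{ij}.
\]
Put $D_0=I$, $D_m=0$ and $S_j=D_j^{1/2}$, and let $I_j=\{i:(D_j)_{ii}>0\}$. The
sets $I_j$ decrease with $j$. For ERM, each consists of a mini-batch and a block.
Since $\chi\ge8$,
\begin{equation}\label{eq:basic}
\|D_j\|\le\Theta,\qquad 1\le m\le1+\sqrt{\ell/\ln\ell}.
\end{equation}

The matrix $S_jMS_j$ holds the rescaled entries where the batch meets the block.
Define
\begin{equation}\label{eq:ideal}
Q_j=(I+S_jMS_j/t_j)^{-1},\qquad \hat M_j=MS_jQ_jS_jM/t_j .
\end{equation}
The estimator $\hat M_j$ involves only lines in $I_j$. It is biased, but we show
that $\|M-\hat M_j\|\le2t_j$ with high probability when $q_i\ge\omega_i$ for all
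$i$. If $k$ is the expected size of $I_j$, this error is at most
$2\chi\sum_iq_i/k$. It decays like $1/k$, whereas the error of the usual unbiased
estimator decays like $1/\sqrt k$.

Inverting the matrix in \eqref{eq:ideal} would be too expensive, so each level is
solved with the help of the next. Put $\tilde Q_m=I$, and for $j=m-1,\dots,0$ define
\begin{equation}\label{eq:rec}
\begin{aligned}
\tilde R_{j+1}&=\big(M-MS_{j+1}\tilde Q_{j+1}S_{j+1}M/t_{j+1}\big)/t_{j+1},\\
\tilde T_j&=I-\sum_{k=0}^{a-1}S_j\tilde R_{j+1}\big((D_{j+1}-D_j)\tilde R_{j+1}\big)^kS_j,\\
\tilde Q_j&=\frac1r\sum_{k=1}^{ra}\Big(1-\frac1r\Big)^{k-1}\tilde T_j^{\,k}.
\end{aligned}
\end{equation}
These formulas are only ever applied to vectors. By induction, $\tilde Q_j^T$ is
given by the same formulas with $M^T$ in place of $M$. The algorithm uses the
skew-symmetric estimators
\begin{equation}\label{eq:Mt}
\tilde M_0=M,\qquad
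\tilde M_j=\frac1{2t_j}MS_j(\tilde Q_j-\tilde Q_j^T)S_jM\quad(1\le j<m),\qquad
\tilde M_m=0 .
\end{equation}

\section{MBB Algorithm}\label{sec:alg}
Take a chain with base $1$. For $0\le j<m$, put
\[
\Delta_j=\tilde M_j-\tilde M_{j+1},\qquad \beta_j=6r^{j+1},\qquad
\text{so that}\qquad M=\sum_{j=0}^{m-1}\Delta_j .
\]
We show that $\|\Delta_j\|\le\beta_j$. Low levels are thus expensive but have
small norm, and high levels have large norm but are cheap. Let
$J_0=\{1,\dots,N\}$. For $j\ge1$, let $J_j$ be the set of positions where some
line of $I_j$ is non-zero. Then $J_0\supseteq\dots\supseteq J_m=\emptyset$, and
$\Delta_j=P_j\Delta_jP_j$, where $P_j$ is the coordinate projection on $J_j$.

Level $j$ keeps a snap point $\tilde z_j$ supported on $J_j$. During one of its
epochs (Algorithm~\ref{alg:epoch}), it replaces $\Delta_jz$ by the stale value
$\Delta_j\tilde z_j$ plus a proximal term $\beta_j(P_jz-\tilde z_j)$, while level
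$j+1$ runs $r$ epochs. It then refreshes its snap point from the epoch average.
The full inner products, which were the obstacle in \cite{CSD19}, are recomputed
only at level $0$.

\begin{algorithm}[htb]
\caption{$\mathrm{Epoch}(j,b)$}\label{alg:epoch}
\textbf{Inputs:} level $j$ and a vector $b$ supported on $J_j$. Snap points
persist between calls.
\begin{algorithmic}[1]
\STATE $b'=b+\Delta_j\tilde z_j-\beta_j\tilde z_j$
\STATE For $i\in J_j\setminus J_{j+1}$, set
$\bar z_i=\arg\min_{y\in\R}\{h_i(y)+b'_iy+\frac12(\beta_0+\dots+\beta_j)y^2\}$.
\STATE If $j+1<m$, set $\bar z$ on $J_{j+1}$ to the mean output of $r$
consecutive calls $\mathrm{Epoch}(j+1,P_{j+1}b')$.
\STATE $\tilde z_j\leftarrow\bar z-\Delta_j(\bar z-\tilde z_j)/\beta_j$
\STATE \textbf{Output:} $\bar z$, supported on $J_j$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:mbb} is the complete method. Its first loop learns scores of
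order $1+\omega_i$, so no spectral information has to be supplied.

\begin{algorithm}[htb]
\caption{MBB}\label{alg:mbb}
\textbf{Inputs:} $M$, $h$, $\delta$ and a starting point $z^0$.\quad
\textbf{Initialize:} $q_i=\Theta$ for all $i$.
\begin{algorithmic}[1]
\FOR{$t=\Theta,\Theta/2,\dots,1$}
\STATE Draw a new chain with base $t$ and scores $q$. Let
$\tilde Y=I-\frac12(\tilde Q_0+\tilde Q_0^T)$.
\STATE Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_\chi$.
\STATE $\hat\tau_i(t)=\min\{1,\frac1\chi\sum_k(\tilde Y\zeta_k)_i^2\}$ for all $i$.
\STATE $q_i\leftarrow2t+32\sum_{t'\in\{t,2t,\dots,\Theta\}}t'\hat\tau_i(t')$ for all $i$.
\ENDFOR
\STATE Draw a new chain with base $1$ and scores $q$.
\FOR{$s=1,2,\dots$}
\STATE $\tilde z_j=P_jz^{s-1}$ for $0\le j<m$.
\STATE $z^s=$ mean output of $12mr$ consecutive calls $\mathrm{Epoch}(0,0)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}
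We count exact arithmetic operations and, as is usual for primal-dual coordinate
methods, charge unit cost for a scalar proximal step. The assumptions and proofs
are in the Appendix.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and \ref{as:h}, with probability at least
$1-\delta$, MBB satisfies
\[
\|z^s-z^*\|\le2^{-s}\|z^0-z^*\|,\qquad \Gap(z^s)\le9\cdot4^{-s}\Gap(z^0)
\qquad\text{for all }s\ge1 .
\]
In computing $z^s$, preprocessing included, it reads line $i$ at most
$\Gamma s(1+\omega_i)$ times in expectation. Its expected running time is at most
\[
\Gamma s\sum_{i=1}^Nc_i(1+\omega_i),
\]
and it stores $O(N\ell)$ numbers besides the input.

If $h$ is not separable, the same conclusions hold with an additional
$\Gamma s(1+\|M\|_F)$ proximal steps for $h$ and as many operations on vectors of
length $N$.
\end{theorem}

To apply this to ERM with target accuracy $\epsilon$, let $w^*$ be a minimizer
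and define $\theta$ by the following table. The regularizer may be non-smooth in
every case.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
$\theta$ & $g$ is $\mu$-strongly convex & $g$ is convex, $\|w^*\|\le U$\\\hline
$\phi_i$ is $L$-smooth & $\sqrt{L/\mu}$ & $U\sqrt{L/\epsilon}$\\
$\phi_i$ is $G$-Lipschitz & $G/\sqrt{\mu\epsilon}$ & $GU/\epsilon$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:erm}
Under Assumptions~\ref{as:model} and \ref{as:erm}, in each of the four cases one
can compute, with probability at least $1-\delta$, a point $w$ with
$F(w)-F(w^*)\le\epsilon$ in expected time
\[
\Gamma\Big(\nnz(X)+\frac{\theta}{\sqrt n}\,\mathcal H(X)\Big)
\ln\Big(2+\frac{F(0)}\epsilon\Big).
\]
Here $\Gamma$ is evaluated for $A=\theta X/\sqrt n$, and
\[
\mathcal H(X)=\sum_{i=1}^n\nnz(x_i)\big((XX^T)^{1/2}\big)_{ii}
+\sum_{j=1}^d\nnz(Xe_j)\big((X^TX)^{1/2}\big)_{jj}\ \le\ (n+d)\|X\|_* .
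\]
\end{theorem}

\begin{theorem}\label{thm:ker}
Let the losses satisfy Assumption~\ref{as:erm}, let $g(w)=\frac\mu2\|w\|^2$, and
take $\theta$ from the first column of the table. Suppose that only the kernel
matrix $K=XX^T$ is available, at unit cost per entry. With probability at least
$1-\delta$, one can compute $\alpha\in\R^n$ with
$F(X^T\alpha)-F(w^*)\le\epsilon$ in expected time
\[
\Gamma\,n\Big(n+\frac{\theta}{\sqrt n}\tr K^{1/2}\Big)
\ln\Big(2+\frac{F(0)}\epsilon\Big),
\]
storing $O(n\ell)$ numbers. Here $\Gamma$ and $\ell$ are evaluated with $N=2n$
and $A=\theta X/\sqrt n$.
\end{theorem}

The bias leaves no error floor, in contrast with the bounds stated for SAAG-IV in
\cite{CSD19}. The reason is that the levels sum exactly to $M$, so the bias of
each estimator is corrected by the slower levels.

\section{Comparison of Running Times}\label{sec:cmp}
Our results are theoretical, and we report no experiments. The table gives the
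time bound for halving the error in the smooth, strongly convex case. It omits
the additive term $\nnz(A)$, logarithms and $\Gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ll}
Method & General data & Dense data\\\hline
Accelerated full gradient & $\nnz(A)\|A\|$ & $nd\,\|A\|$\\
Sampling data points \cite{AZ17,AQRY16} &
  $\sum_{\text{data points}}c_i\rho_i$ & $d\sqrt n\,\|A\|_F$\\
Sampling features \cite{LLX15,AQRY16,NS17} &
  $\sum_{\text{features}}c_i\rho_i$ & $n\sqrt d\,\|A\|_F$\\
Row-column sampling \cite{BB16,CJST20} &
  $\sqrt{\nnz(A)\max_ic_i}\,\|A\|_F$ & $\sqrt{nd(n+d)}\,\|A\|_F$\\
MBB & $\sum_ic_i\omega_i$ & $(n+d)\|A\|_*$
\end{tabular}
\end{center}
Since $\omega_i\le\rho_i$, the entry of MBB is at most the sum of the second and
third entries. By Cauchy--Schwarz it is also at most twice the fourth.

\subsection{Linear Models}
For dense data with $n=d$, the bound on the number of passes is the largest
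singular value of $A$ for the full gradient method, the root mean square for the
earlier stochastic methods, and the mean for MBB. Suppose the $k$th singular
value is proportional to $k^{-\gamma}$. The ratio of the last two quantities is
then of order $n^{\gamma-1/2}$ for $1/2<\gamma<1$, and $\sqrt n$ for $\gamma>1$.

As an example, let $A=H_1\diag(n,n/2,\dots,n/n)H_2$, where $H_1,H_2$ are
orthogonal with entries $\pm n^{-1/2}$. For data points of unit norm, this
corresponds to $L/\mu$ of order $n^2$. Every line has $\rho_i\ge\sqrt n$ and
$\omega_i\le1+\ln n$. The earlier bounds in the table are at least $n^{5/2}$,
whereas MBB halves the error in time $n^{2+o(1)}$ for every smooth loss and
separable strongly convex regularizer.

For $n\ge d$, the dense bound of MBB improves on sampling data points when
$\|A\|_*/\|A\|_F$ is well below $d/\sqrt n$. So MBB helps when both dimensions are
large and the spectrum decays. For very tall or very wide data, sampling one side
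only has the better bound.

\subsection{Kernel Machines}
The bound for accelerated dual coordinate ascent \cite{LLX15,AQRY16} is that of
Theorem~\ref{thm:ker} with $\sum_i\sqrt{K_{ii}}$, at best, in place of
$\tr K^{1/2}$. Since $(K^{1/2})_{ii}\le\sqrt{K_{ii}}$, our bound is at least as
good for every kernel matrix, up to $\Gamma$. The Gram matrix of the example
above again gives $n^{2+o(1)}$ against $n^{5/2}$.

\section{Conclusion}
Sampling data points and features together can be polynomially faster than the
accelerated bounds for sampling either, for general convex losses and
regularizers. The intersection of a batch and a block supplies an accurate biased
estimator, and a hierarchy of snap points removes its bias. Two questions remain
open. Our factor $\Gamma$ is large at practical sizes, and we would like it to be
polylogarithmic. We have also not obtained the bound $nd+\sqrt{nd}\,\|A\|_*$,
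which would match or improve both one-sided dense bounds for data of every shape.

\appendix
\section{Proofs}

\begin{assumption}[Data access]\label{as:model}
Line $i$ can be read in time $O(c_i)$. For ERM, this means that $X$ is stored by
rows and by columns, and we assume that zero rows and columns have been removed.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:h}
$M^T=-M$ and $h(z)=\sum_ih_i(z_i)$, where each $h_i$ is closed, proper and
$1$-strongly convex, with proximal steps of cost $O(1)$.
\end{assumption}

\begin{assumption}[ERM]\label{as:erm}
The functions $\phi_i$ and $g_j$ are closed, convex and non-negative, with
proximal steps of cost $O(1)$, and $F(0)<\infty$.
\end{assumption}

We use two standard concentration bounds. The first is the matrix Bernstein
inequality \cite[Theorem 1.4]{Tropp12}. If $Z_i$ are independent symmetric
$N\times N$ matrices with $\E Z_i=0$, $\|Z_i\|\le b$ and
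$\|\sum_i\E Z_i^2\|\le\nu$, then
\[
\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|\ge\eta\Big]
\le2N\exp\Big(-\frac{\eta^2/2}{\nu+b\eta/3}\Big).
\]
The second is that the mean of $\chi$ independent squared standard Gaussians lies
in $[\frac12,\frac32]$ except with probability at most $2e^{-\chi/32}$.

For $t>0$, let $B_t=\big(|M|(|M|+tI)^{-1}\big)^{1/2}$, so that $\|B_t\|\le1$. Call
a diagonal matrix $D\succeq0$ \emph{$t$-faithful} if
\[
\|B_t(D-I)B_t\|\le1/8 .
\]
For $t'\ge t$, $B_{t'}$ is the product of $B_t$ and a contraction commuting with
it, so a $t$-faithful matrix is also $t'$-faithful. A chain is \emph{faithful} if
$D_j$ is $t_j$-faithful for $0\le j\le m$.

\begin{lemma}[Sampling]\label{lem:sample}
If $q_i\ge\omega_i$ for all $i$, the chain is faithful except with probability at
most $2mNe^{-\chi/134}$. This remains true if some indices are given $p_{ij}=1$
for all $1\le j<m$, and no scores are needed for those indices.
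\end{lemma}
\begin{proof}
$D_0=I$ is faithful. So is $D_m=0$, because $\|B_{t_m}^2\|\le\|M\|/t_m\le1/8$.
For $1\le j<m$, write $B=B_{t_j}$ and $Z_i=((D_j)_{ii}-1)Be_ie_i^TB$. These
matrices are independent, have mean zero, and sum to $B(D_j-I)B$. If $p_{ij}=1$,
then $Z_i=0$. Otherwise $B^2\preceq|M|/t_j$ gives
$\|Be_i\|^2\le\omega_i/t_j\le p_{ij}/\chi$. Hence $\|Z_i\|\le1/\chi$ and
$\sum_i\E Z_i^2\preceq B^2/\chi\preceq I/\chi$. Apply the Bernstein inequality
with $\eta=1/8$, and take a union bound over $j$.
\end{proof}

For diagonal $D\succeq0$ and $S=D^{1/2}$, the matrix $SMS$ is skew-symmetric.
Hence $Q=(I+SMS/t)^{-1}$ exists and $\|Q\|\le1$. The Woodbury formula gives
$(tI+DM)^{-1}=(I-SQSM/t)/t$. Define $R_t(D)=M(tI+DM)^{-1}$. Then
\begin{equation}\label{eq:wood}
R_t(D)=(M-MSQSM/t)/t,\qquad Q=I-SR_t(D)S,
\end{equation}
where the second identity follows from $(tI+DM)S=S(tI+SMS)$. In particular,
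$M-\hat M_j=t_jR_{t_j}(D_j)$.

\begin{lemma}[Error of the estimator]\label{lem:fact}
Let $D$ and $D'$ be $t$-faithful, and put $R'=R_t(D')$. Then $\|R'\|\le2$ and
\[
R_t(D)=\sum_{k\ge0}R'\big((D'-D)R'\big)^k .
\]
The $k$th term of the series equals $B_tH_kB_t$ for a matrix $H_k$ with
$\|H_k\|\le2^{1-k}$.
\end{lemma}
\begin{proof}
Since $M^TM=-M^2$, the matrices $M$ and $|M|$ commute. Let $V$ equal $M|M|^{-1}$
on the range of $M$, and the identity on its kernel. Then $V$ is orthogonal,
commutes with $|M|$, and $M=V|M|$. Write $B=B_t$, and put
\[
Z=(|M|+tV^T)(|M|+tI)^{-1},\qquad E=B(D-I)B,\qquad E'=B(D'-I)B .
\]
Because $|M|(V+V^T)=M+M^T=0$,
\[
Z^TZ=(|M|^2+t^2I)(|M|+tI)^{-2}\succeq\tfrac12I .
\]
So $Z+E$ and $Z+E'$ have inverses of norm at most $(1/\sqrt2-1/8)^{-1}<2$.

Let $Y=V(|M|+tI)B$, so that $BY=M$. Since $Z+E=tV^T(|M|+tI)^{-1}+BDB$,
\[
(Z+E)Y=tB+BDM=B(tI+DM).
\]
Thus $(Z+E)^{-1}B=Y(tI+DM)^{-1}$. Multiplying on the left by $B$ gives
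\[
R_t(D)=B(Z+E)^{-1}B .
\]
Likewise $R'=BH_0B$ with $H_0=(Z+E')^{-1}$, so $\|R'\|\le2$. As
$\|E'-E\|\le1/4$, the Neumann series
\[
(Z+E)^{-1}=\sum_{k\ge0}H_k,\qquad H_k=H_0\big((E'-E)H_0\big)^k,
\]
converges, with $\|H_k\|\le2^{1-k}$. Finally, $E'-E=B(D'-D)B$ gives
$BH_kB=R'((D'-D)R')^k$.
\end{proof}

\begin{lemma}[Inner solver]\label{lem:solve}
For a faithful chain, $\|\tilde Q_j-Q_j\|\le\Lambda^{-3}$ and
$\|M-\tilde M_j\|\le3t_j$ for all $j$. If the base is $1$, then
$\|\Delta_j\|\le\beta_j$.
\end{lemma}
\begin{proof}
We need an elementary fact. Suppose $\|P^k\|\le\kappa$ for all $k\ge0$, and
$\|\tilde P-P\|\le\eta$. Expanding $\tilde P^k$ according to the number of
factors $\tilde P-P$ gives
\begin{equation}\label{eq:pow}
\|\tilde P^k-P^k\|\le\kappa\big((1+\kappa\eta)^k-1\big)\le2k\kappa^2\eta
\qquad\text{if }k\kappa\eta\le1 .
\end{equation}
Let $\varepsilon_j=\|\tilde Q_j-Q_j\|$ and $\Xi=52ra^3\Theta^7$. We have
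$m\ln(2\Xi)=O(\ell^2+\ell\ln C)$, so $(2\Xi)^m2^{-a}\le\Lambda^{-3}$ when $C$ is
large. We prove $\varepsilon_j\le(2\Xi)^{m-j}2^{-a}$ by downward induction,
starting from $\varepsilon_m=0$. The induction hypothesis gives
$\Xi(\varepsilon_{j+1}+2^{-a})\le1$, which justifies both uses of \eqref{eq:pow}
below.

Put $t=t_{j+1}$. Both $D_j$ and $D_{j+1}$ are $t$-faithful. Let
\[
R=R_t(D_{j+1}),\quad P=(D_{j+1}-D_j)R,\quad
\tilde P=(D_{j+1}-D_j)\tilde R_{j+1},\quad T=(I+S_jMS_j/t)^{-1}.
\]
By \eqref{eq:wood} and Lemma~\ref{lem:fact}, $T=I-\sum_{k\ge0}S_jRP^kS_j$. Since
$\|S_jB_t\|^2=\|B_tD_jB_t\|\le9/8$, the terms with $k\ge a$ have total norm at
most $5\cdot2^{-a}$. Lemma~\ref{lem:fact} and \eqref{eq:basic} also give
\[
\|P^k\|\le2\Theta,\qquad \|\tilde R_{j+1}-R\|\le\Theta^3\varepsilon_{j+1},\qquad
\|\tilde R_{j+1}\|\le3,\qquad \|\tilde P-P\|\le\Theta^4\varepsilon_{j+1}.
\]
For $k<a$, inequality \eqref{eq:pow} then yields
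\[
\|\tilde R_{j+1}\tilde P^k-RP^k\|\le(2\Theta^4+24a\Theta^6)\varepsilon_{j+1}
\le26a\Theta^6\varepsilon_{j+1}.
\]
Therefore $\|\tilde T_j-T\|\le26a^2\Theta^7\varepsilon_{j+1}+5\cdot2^{-a}$.

Since $t=rt_j$ and $\|T\|\le1$,
\[
Q_j=\frac1r\Big(T^{-1}-\Big(1-\frac1r\Big)I\Big)^{-1}
=\frac1r\sum_{k\ge1}\Big(1-\frac1r\Big)^{k-1}T^k .
\]
The weights sum to one, and those with $k>ra$ sum to at most $2^{-a}$. Applying
\eqref{eq:pow} with $\kappa=1$,
\[
\varepsilon_j\le2ra\|\tilde T_j-T\|+2^{-a}\le\Xi(\varepsilon_{j+1}+2^{-a})
\le(2\Xi)^{m-j}2^{-a}.
\]
This completes the induction.

For $1\le j\le m$, the matrix $M-\tilde M_j$ is the skew-symmetric part of
$t_j\tilde R_j$, so its norm is at most $3t_j$. For $j=0$ it is zero. Hence
$\|\Delta_j\|\le3t_j+3t_{j+1}\le\beta_j$ when the base is $1$.
\end{proof}

\begin{lemma}[Outer iteration]\label{lem:outer}
Suppose $\|\Delta_j\|\le\beta_j$ for all $j$. Then for every
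$z'\in\operatorname{dom}h$,
\begin{equation}\label{eq:outer}
h(z^s)-h(z')+\ip{Mz'}{z^s}+\tfrac12\|z^s-z'\|^2\le\tfrac14\|z^{s-1}-z'\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The calls made in iteration $s$ form a forest with $E_j=12mr^{j+1}$ calls at
level $j$. Index the calls at level $m-1$, its leaves, by $k$. Each leaf has one
ancestor at every level, counting itself. Let $z^{(k)}\in\R^N$ be the vector
whose coordinates in $J_j\setminus J_{j+1}$ are those computed in step 2 of the
ancestor at level $j$. The optimality conditions of these steps say that
\begin{equation}\label{eq:leaf}
-\sum_{j=0}^{m-1}\big[\Delta_j\tilde z_j+\beta_j(P_jz^{(k)}-\tilde z_j)\big]
\in\partial h(z^{(k)}),
\end{equation}
where $\tilde z_j$ is the snap point at the start of that ancestor. By induction
from the leaves, a call at level $j$ returns the mean of $P_jz^{(k)}$ over its
leaves. Hence $z^s$ is the mean of all the $z^{(k)}$.

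Put $f^k=z^{(k)}-z'$ and $y_j=\tilde z_j-P_jz'$. We have
$\sum_j\Delta_jP_jz'=Mz'$ and $\ip{Mz'}{z'}=0$. So \eqref{eq:leaf} and strong
convexity give
\begin{equation}\label{eq:leaf2}
h(z^{(k)})-h(z')+\ip{Mz'}{z^{(k)}}+\tfrac12\|f^k\|^2
\le-\sum_j\ip{\Delta_jy_j+\beta_j(P_jf^k-y_j)}{P_jf^k}.
\end{equation}

Fix one call at level $j$. During it $y=y_j$ is constant. Let $\bar f$ be the
mean of $P_jf^k$ over its leaves. Step 4 replaces $y$ by
$y^+=\bar f-\Delta_j(\bar f-y)/\beta_j$, and therefore
\[
\Delta_jy+\beta_j(\bar f-y)=\Delta_j\bar f+\beta_j(y^+-y),\qquad
\|y^+-\bar f\|\le\|y-\bar f\| .
\]
Use convexity of $\|\cdot\|^2$ and $\ip{\Delta_j\bar f}{\bar f}=0$. The mean over
these leaves of the $j$th term on the right of \eqref{eq:leaf2}, with its sign,
is at most
\begin{align*}
-\ip{\Delta_jy+\beta_j(\bar f-y)}{\bar f}
&=\beta_j\ip{y-y^+}{\bar f}\\
&=\tfrac{\beta_j}2\big(\|y\|^2-\|y^+\|^2+\|y^+-\bar f\|^2-\|y-\bar f\|^2\big)\\
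&\le\tfrac{\beta_j}2\big(\|y\|^2-\|y^+\|^2\big).
\end{align*}
Snap points persist between calls, so this telescopes over the $E_j$ calls at
level $j$, starting from $y=P_j(z^{s-1}-z')$. The mean of the right side of
\eqref{eq:leaf2} over all leaves is thus at most
\[
\sum_{j=0}^{m-1}\frac{\beta_j}{2E_j}\|z^{s-1}-z'\|^2=\tfrac14\|z^{s-1}-z'\|^2 .
\]
The left side of \eqref{eq:leaf2} is convex in $z^{(k)}$, and Jensen's inequality
gives \eqref{eq:outer}.
\end{proof}

\begin{lemma}[Scores]\label{lem:score}
With probability at least $1-1/\Lambda$, every chain drawn by MBB is faithful.
Moreover, the scores used for any chain with base $t_0$ satisfy
$\E q_i=O(t_0+\omega_i)$.
\end{lemma}
\begin{proof}
For a chain with base $t$ we have $Q_0=(I+M/t)^{-1}$, and
\[
Y_t:=I-\tfrac12(Q_0+Q_0^T)=|M|^2(|M|^2+t^2I)^{-1}.
\]
Let $\tau_i(t)=\|Y_te_i\|^2\le1$. This is the $i$th diagonal entry of
$\psi_t(|M|)$, where $\psi_t(\sigma)=\sigma^4/(\sigma^2+t^2)^2$. In what follows,
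sums run over $t'\in\{t,2t,\dots,\Theta\}$. For $0\le\sigma\le\Theta$,
\[
\sigma\le t+8\sum_{t'}t'\psi_{t'}(\sigma),\qquad
\sum_{t'}t'\psi_{t'}(\sigma)\le\sum_{t'}\min\{t',\sigma^2/t'\}\le4\sigma .
\]
To see the first inequality for $\sigma>t$, take the largest $t'\le\sigma$, which
has $t'>\sigma/2$ and $\psi_{t'}(\sigma)\ge1/4$. By the spectral theorem,
\begin{equation}\label{eq:tau}
\omega_i\le t+8\sum_{t'}t'\tau_i(t'),\qquad \sum_{t'}t'\tau_i(t')\le4\omega_i .
\end{equation}

Call stage $t$ of the first loop \emph{successful} if its chain is faithful and,
for each $i$, the mean $\frac1\chi\sum_k(\tilde Y\zeta_k)_i^2$ lies between
$\frac12\|\tilde Ye_i\|^2$ and $\frac32\|\tilde Ye_i\|^2$. In that case
Lemma~\ref{lem:solve} gives $\|\tilde Y-Y_t\|\le\Lambda^{-3}$, and so
\[
\tau_i(t)\le4\hat\tau_i(t)+2\Lambda^{-6},\qquad
\hat\tau_i(t)\le3\tau_i(t)+3\Lambda^{-6}.
\]
If all stages down to $t$ are successful, then \eqref{eq:tau} and
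$\sum t'\le2\Theta$ show that the new scores satisfy
\begin{equation}\label{eq:q}
\omega_i\le q_i\le3t+384\,\omega_i .
\end{equation}
The initial scores satisfy \eqref{eq:q} with $t=\Theta$, because
$\omega_i\le\|M\|\le\Theta$.

Given success so far, Lemma~\ref{lem:sample} and the Gaussian bound show that the
next stage, or the final chain, fails with probability at most
$2mNe^{-\chi/134}+2Ne^{-\chi/32}$. There are $O(\ell)$ chains, so the total
failure probability is at most $1/\Lambda$ when $C$ is large.

The scores for a chain with base $t_0$ are either the initial ones or come from a
stage $t\le2t_0$. They lie in $[t_0,66\Theta]$ even after a failure. Hence
$\E q_i\le6t_0+384\,\omega_i+66\Theta/\Lambda$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}} (linear convergence and cost)
\begin{proof}
\emph{Convergence.} By Lemmas~\ref{lem:score} and \ref{lem:solve},
Lemma~\ref{lem:outer} applies with probability at least $1-1/\Lambda\ge1-\delta$.
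Since $-Mz^*\in\partial h(z^*)$, for every $z$ we have
\begin{equation}\label{eq:gaplow}
\Gap(z)\ge h(z)-h(z^*)+\ip{Mz^*}{z}\ge\tfrac12\|z-z^*\|^2 .
\end{equation}
Taking $z'=z^*$ in \eqref{eq:outer} gives
$\|z^s-z^*\|^2\le\frac14\|z^{s-1}-z^*\|^2$. Next, for any $z'$,
\[
\tfrac14\|z^{s-1}-z'\|^2\le\tfrac12\|z^{s-1}-z^s\|^2+\tfrac12\|z^s-z'\|^2 .
\]
Insert this in \eqref{eq:outer}, take the supremum over $z'$, and use
\eqref{eq:gaplow} at $z^0$:
\[
\Gap(z^s)\le\tfrac12\|z^{s-1}-z^s\|^2\le\tfrac98\|z^{s-1}-z^*\|^2
\le9\cdot4^{-s}\Gap(z^0).
\]

\emph{Cost.} A \emph{sweep} of $I_l$ reads each line in $I_l$ once and takes time
$O(1+\sum_{i\in I_l}c_i)$. One sweep computes $My$ for $y$ supported on $I_l$. One
sweep also computes the entries $(My)_i=-\ip{Me_i}{y}$, $i\in I_l$, for any $y$.
Operations on vectors supported on $I_l$ or $J_l$ cost no more than a sweep.

Apply \eqref{eq:rec} to a vector supported on $I_j$, accumulating each sum term
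by term. This takes $ra$ products with $\tilde T_j$, and so $ra^2$ products with
$\tilde R_{j+1}$. Because $I_{j+1}\subseteq I_j$, each of the latter has its
input supported on $I_j$, and its output is needed only on $I_j$. It therefore
costs $O(1)$ sweeps of $I_j$ and one product with $\tilde Q_{j+1}$. Consequently
a product with $\tilde Q_j$ or $\tilde Q_j^T$ consists of $O((ra^2)^{l-j+1})$
sweeps of $I_l$ for each $j\le l<m$.

A stage of the first loop makes $2\chi$ such products with $j=0$. An outer
iteration makes $12mr^{j+1}$ calls at level $j$. Apart from its children, each
call costs $O(1)$ sweeps of $I_j$ and $O(1)$ products with $\tilde Q_j$,
$\tilde Q_{j+1}$ and their transposes. In either case the number of sweeps of
$I_l$ is at most $\Gamma_0r^l$, whatever the random choices, where
\[
\Gamma_0=O\big((\chi+m^2r)\,r\,a^{2m}\big)=\exp\big(O(\sqrt{\ell\ln\ell})\big)
\]
by \eqref{eq:basic}. Given the scores, $\Pr[i\in I_l]\le\chi q_i/(r^lt_0)$. This
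holds also for $l=0$, since $q_i\ge t_0$. By Lemma~\ref{lem:score}, the expected
number of reads of line $i$ in one stage or one outer iteration is at most
\[
\Gamma_0\,m\chi\,\E q_i/t_0=O\big(\Gamma_0\,m\chi(1+\omega_i)\big).
\]
There are $O(\ell)$ stages and $s$ outer iterations, which gives the read count.
Multiplying by $c_i$ and summing gives the running time. The remaining cost,
$O(1)$ per sweep and $O(Nm)$ per chain, is of no larger order, because
$r^l<8\Theta$ and $\Theta\le2+2\|M\|_F\le2+2\sum_i\omega_i$. Each level needs
$O(1)$ arrays of length $N$, so the memory is $O(Nm)$.

\emph{Non-separable $h$.} Take $J_j=\{1,\dots,N\}$ for all $j<m$. Step 2 of
Algorithm~\ref{alg:epoch} then occurs only at level $m-1$, and we perform it
jointly over all coordinates. Inclusion \eqref{eq:leaf} still holds, and
separability was used nowhere else in the convergence proof. An outer iteration
makes $O(mr^m)=O(mr\Theta)$ calls, which gives the additional cost.
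\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:erm}} (the four cases of ERM)
\begin{proof}
In the smooth, strongly convex case, write $h(z)=h_u(u)+h_v(v)$ for the two parts
of \eqref{eq:hM}. Proximal steps for $\phi_i^*$ follow from those for $\phi_i$ by
Moreau's identity. With $w=u/\sqrt\mu$,
\[
\Gap(z)=\big[h_u(u)+h_v^*(Au)\big]+\big[h_v(v)+h_u^*(-A^Tv)\big].
\]
The first bracket equals $F(w)$, and the second is at least $-F(w^*)$ by weak
duality. So $F(w)-F(w^*)\le\Gap(z)$. At $z=0$ the second bracket equals
$-\frac1n\sum_i\inf\phi_i-\inf g\le0$, so $\Gap(0)\le F(0)$. By
Theorem~\ref{thm:main}, $O(\ln(2+F(0)/\epsilon))$ outer iterations from $z^0=0$
suffice. Also
\[
\sum_ic_i(1+\omega_i)=2\nnz(X)+\sqrt{L/(n\mu)}\,\mathcal H(X).
\]

The other cases follow by smoothing \cite{Nesterov05} and regularization. If the
losses are $G$-Lipschitz, replace $\phi_i(y)$ by
$\min_{y'}\{\phi_i(y')+\frac L2(y-y')^2\}$ with $L=2G^2/\epsilon$. This function is
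$L$-smooth and non-negative, and lies between $\phi_i-\epsilon/4$ and $\phi_i$. If
$g$ is only convex, add $\frac\mu2\|w\|^2$ with $\mu=\epsilon/(2U^2)$. Proximal
steps still cost $O(1)$. The modified objective $F'$ satisfies
\[
F\le F'+\epsilon/4,\qquad \min F'\le F(w^*)+\epsilon/4,\qquad F'(0)\le F(0).
\]
So it suffices to minimize $F'$ to accuracy $\epsilon/2$. In every case
$\theta\le\sqrt{L/\mu}\le2\theta$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ker}} (kernel machines)
\begin{proof}
After smoothing as above, we may assume that the losses are $L$-smooth. The value
$F(X^T\alpha)$ and the minimum of $F$ depend on $X$ only through $K$, so we may
take $d=n$. The number $\Theta$ is determined by $\tr K$.

Run MBB from $z^0=0$ with two changes. Take $J_j=\{1,\dots,N\}$ for $j<m$, and
give every feature probability $p_{ij}=1$ for $1\le j<m$. Scores are then needed
only for data points. By the last sentence of Lemma~\ref{lem:sample}, the
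convergence proof is unchanged. Let $\mathcal B_j$ be the set of data points in
$I_j$.

Store the feature part of every vector as $u=A^T\alpha$, through
$\alpha\in\R^n$. All steps preserve this form, because the matrices $D_j$ and the
proximal step act on the feature part as scalars. A product $A^Tv$ needs no kernel
entries. A product $Au=AA^T\alpha$ needs only the columns of $K$ in
$\mathcal B_j$, provided that $\alpha$ is supported on $\mathcal B_j$ or the
result is needed only on $\mathcal B_j$. The second alternative covers all
products inside \eqref{eq:rec}. It remains to treat the outer factors in
\eqref{eq:Mt} and the Gaussian probes.

Let $\Pi=\diag(I_d,-I_n)$. It commutes with every $D_j$, and $\Pi M\Pi=M^T$.
Hence $\Pi\tilde Q_j\Pi=\tilde Q_j^T$. So the symmetric part of $\tilde Q_j$
consists of its diagonal blocks, and the skew-symmetric part of its off-diagonal
blocks. In particular $\tilde Y$ is block diagonal, and the scores of the data
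points can be computed from probes with zero feature part.

To apply $\tilde M_j$ for $j\ge1$, first compute $S_jMz=(u',v')$, which needs $Au$
only on $\mathcal B_j$. Then
\[
\tfrac12(\tilde Q_j-\tilde Q_j^T)(u',v')=(u'',v''),
\]
where $u''$ is the feature part of $\tilde Q_j(0,v')$ and $v''$ is the data part
of $\tilde Q_j(u',0)$. In computing $\tilde Q_j(0,v')$, feature parts arise only
by applying $A^T$ to vectors supported on $\mathcal B_j$. So $u''=A^T\alpha$ with
$\alpha$ supported on $\mathcal B_j$, and the final product with $MS_j$ needs only
the columns of $K$ in $\mathcal B_j$.

Thus every sweep of $I_l$ can be carried out in time $O(n(1+|\mathcal B_l|))$. The
count in the proof of Theorem~\ref{thm:main} now bounds the expected time of a
stage or an outer iteration by
\[
\Gamma n\Big(\Theta+\sum_{\text{data points }i}(1+\omega_i)\Big)
=O\big(\Gamma n(n+\|A\|_*)\big).
\]
Since $\|A\|_*=\sqrt{L/(n\mu)}\,\tr K^{1/2}$, the theorem follows.
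\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Agarwal20} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T.~Lee, P.~Netrapalli,
A.~Sidford. Leverage score sampling for faster accelerated regression and ERM.
ALT, 2020.
\bibitem{AM15} A.~Alaoui, M.~W.~Mahoney. Fast randomized kernel ridge regression
with statistical guarantees. NIPS, 2015.
\bibitem{AZ17} Z.~Allen-Zhu. Katyusha: the first direct acceleration of
stochastic gradient methods. STOC, 2017.
\bibitem{AQRY16} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, Y.~Yuan. Even faster
accelerated coordinate descent using non-uniform sampling. ICML, 2016.
\bibitem{BB16} P.~Balamurugan, F.~Bach. Stochastic variance reduction methods for
saddle-point problems. NIPS, 2016.
\bibitem{BLSS20} J.~van den Brand, Y.~T.~Lee, A.~Sidford, Z.~Song. Solving tall
dense linear programs in nearly linear time. STOC, 2020.
\bibitem{CJST20} Y.~Carmon, Y.~Jin, A.~Sidford, K.~Tian. Coordinate methods for
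matrix games. arXiv:2009.08447.
\bibitem{CDS17} V.~K.~Chauhan, K.~Dahiya, A.~Sharma. Mini-batch block-coordinate
based stochastic average adjusted gradient methods to solve big data problems.
ACML, 2017.
\bibitem{CSD19} V.~K.~Chauhan, A.~Sharma, K.~Dahiya. SAAGs: biased stochastic
variance reduction methods for large-scale learning. Applied Intelligence, 2019.
arXiv:1807.08934.
\bibitem{CMM17} M.~B.~Cohen, C.~Musco, C.~Musco. Input sparsity time low-rank
approximation via ridge leverage score sampling. SODA, 2017.
\bibitem{CR16} D.~Csiba, P.~Richt\'arik. Coordinate descent face-off: primal or
dual? arXiv:1605.08982.
\bibitem{DS25} M.~Derezi\'nski, A.~Sidford. Approaching optimality for solving
dense linear systems with low-rank structure. arXiv:2507.11724.
\bibitem{DMM08} P.~Drineas, M.~W.~Mahoney, S.~Muthukrishnan. Relative-error CUR
matrix decompositions. SIAM J. Matrix Anal. Appl., 2008.
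\bibitem{JZ13} R.~Johnson, T.~Zhang. Accelerating stochastic gradient descent
using predictive variance reduction. NIPS, 2013.
\bibitem{KLMMS14} M.~Kapralov, Y.~T.~Lee, C.~Musco, C.~Musco, A.~Sidford. Single
pass spectral sparsification in dynamic streams. FOCS, 2014.
\bibitem{KOS25} I.~Karmarkar, L.~O'Carroll, A.~Sidford. Solving zero-sum games
with fewer matrix-vector products. arXiv:2509.04426.
\bibitem{KB24} D.~Kovalev, E.~Borodich. On linear convergence in smooth
convex-concave bilinearly-coupled saddle-point optimization: lower bounds and
optimal algorithms. Preprint, 2024.
\bibitem{Lan16} G.~Lan. Gradient sliding for composite optimization. Math.
Program., 2016.
\bibitem{LO21} G.~Lan, Y.~Ouyang. Mirror-prox sliding methods for solving a class
of monotone variational inequalities. Preprint, 2021.
\bibitem{RSB12} N.~Le Roux, M.~Schmidt, F.~Bach. A stochastic gradient method
with an exponential convergence rate for finite training sets. NIPS, 2012.
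\bibitem{LSZ19} Y.~T.~Lee, Z.~Song, Q.~Zhang. Solving empirical risk minimization
in the current matrix multiplication time. arXiv:1905.04447.
\bibitem{LLX15} Q.~Lin, Z.~Lu, L.~Xiao. An accelerated randomized proximal
coordinate gradient method and its application to regularized empirical risk
minimization. SIAM J. Optim., 2015.
\bibitem{Nesterov05} Y.~Nesterov. Smooth minimization of non-smooth functions.
Math. Program., 2005.
\bibitem{NS17} Y.~Nesterov, S.~U.~Stich. Efficiency of the accelerated coordinate
descent method on structured optimization problems. SIAM J. Optim., 2017.
\bibitem{SZ13} S.~Shalev-Shwartz, T.~Zhang. Accelerated proximal stochastic dual
coordinate ascent for regularized loss minimization. arXiv:1309.2375.
\bibitem{SS11} D.~A.~Spielman, N.~Srivastava. Graph sparsification by effective
resistances. SIAM J. Comput., 2011.
\bibitem{Tan18} C.~Tan, T.~Zhang, S.~Ma, J.~Liu. Stochastic primal-dual method
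for empirical risk minimization with $O(1)$ per-iteration complexity.
arXiv:1811.01182.
\bibitem{Tropp12} J.~A.~Tropp. User-friendly tail bounds for sums of random
matrices. Found. Comput. Math., 2012.
\bibitem{Tseng00} P.~Tseng. A modified forward-backward splitting method for
maximal monotone mappings. SIAM J. Control Optim., 2000.
\bibitem{WS16} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing
composite objectives. NIPS, 2016.
\bibitem{YLY15} A.~W.~Yu, Q.~Lin, T.~Yang. Doubly stochastic primal-dual
coordinate method for bilinear saddle-point problem. arXiv:1508.03390.
\bibitem{ZX14} Y.~Zhang, L.~Xiao. Stochastic primal-dual coordinate method for
regularized empirical risk minimization. arXiv:1409.3257.
\bibitem{Zhao14} T.~Zhao, M.~Yu, Y.~Wang, R.~Arora, H.~Liu. Accelerated
mini-batch randomized block coordinate descent method. NIPS, 2014.
\end{thebibliography}

\end{document}
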